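# The Optimal Numbers of Forward and Backward Steps for Convex Minimization without a Lipschitz Gradient

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the minimization of a sum $f+g$ of convex functions on a Hilbert space by forward steps, which evaluate $f$ and $\nabla f$, and backward steps, which evaluate the proximal map of $g$. We assume that a bound on the distance to a solution is given, that $f$ can be evaluated only within distance $\rho\in[0,\infty]$ of $\operatorname{dom}g$, and that $\nabla f$ has a modulus of continuity $\omega$ there. In infinite dimension we determine, up to absolute constants, the least worst-case objective error of deterministic or randomized methods with $m$ forward and $n$ backward steps, for all $\omega,\rho,m,n$. For a $\nu$-Hölder gradient and normalized data, the optimal number of backward steps falls from order $\varepsilon^{-2/(1+3\nu)}$ to order $\varepsilon^{-1/(1+\nu)}$ as $\rho$ grows from $\varepsilon^{3/(1+3\nu)}$ to $\varepsilon^{1/(1+\nu)}$. One algorithm attains the optimal orders of both kinds of steps together. If $\omega$ is unknown, its linesearch version loses only a start-up cost and a logarithmic factor in the number of forward steps. We apply the result to data classification.

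2020 *Mathematics Subject Classification.* 65K05, 90C25, 90C60.

*Key words and phrases.* convex minimization, forward-backward algorithm, linesearch, modulus of continuity, oracle complexity.

## 1. INTRODUCTION

Regularized models in signal recovery and data classification lead to the problem

$$\min_{x\in H}\ \Phi(x):=f(x)+g(x), \tag{1.1}$$

where $H$ is a real Hilbert space and $f,g$ are convex. The *forward-backward algorithm* [11] solves it by the iteration

$$x_{j+1}=\operatorname{prox}_{\alpha_j g}\big(x_j-\alpha_j\nabla f(x_j)\big). \tag{1.2}$$

Its classical analysis needs a Lipschitz gradient.

In 2016, Bello Cruz and Nghia [3] proved weak convergence when $\nabla f$ is only bounded and uniformly continuous on bounded subsets of $\operatorname{dom}g$. They decrease $\alpha_j$ until

$$\alpha_j\|\nabla f(x_{j+1})-\nabla f(x_j)\|\le\delta\|x_{j+1}-x_j\|,$$

where $0<\delta<1/2$. Kankam et al. [7] designed a linesearch for two consecutive steps. Chumpungam, Sarnmeta and Suantai [4] added inertia and viscosity to a linesearch of this kind. They project the inertial point onto $\operatorname{dom}g$, so that every gradient is evaluated in that set, and they point out that their two proximal evaluations per iteration may be costly.

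In these methods every trial step size costs a backward step, which may be a matrix decomposition or a difficult projection. This raises two questions. How many backward steps are necessary when the gradient is not Lipschitz? What does it cost to keep the gradient evaluations inside $\operatorname{dom}g$?

Let $\mathbb B$ be the closed unit ball, $D=\operatorname{dom}g$ and $D_\rho=D+\rho\mathbb B$, with $D_\infty=H$. A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ for which $L(t):=\omega(t)/t$ is nonincreasing. We make the following assumptions.

**B1.** The function $g$ is proper, lower semicontinuous and convex. A point $x_0\in D$ and a number $R>0$ are given, and (1.1) has a solution $x^*$ with $\|x^*-x_0\|\le R$.

**B2.** The function $f$ is finite and convex on $D_\rho$, and $\|\nabla f(x)-\nabla f(y)\|\le\omega(\|x-y\|)$ for distinct $x,y\in D_\rho$.

Every gradient that is uniformly continuous on $D_\rho$ has a modulus. We also allow $\nabla f$ to be a selection of subgradients, so a constant $\omega$ covers nonsmooth Lipschitz functions. For $t\ge1$, put

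$$\sigma_\rho(t)=\max\Big\{\frac{R}{t^{3/2}},\ \min\Big\{\rho,\frac Rt\Big\}\Big\},\qquad E_\rho(t)=\frac{R^2}{t^2}\,L(\sigma_\rho(t)). \tag{1.3}$$

Our main result, Theorem 3.3, concerns an infinite-dimensional $H$ and methods that can evaluate $f$ only in $D_\rho$. It states that the least worst-case error after $m$ forward and $n$ backward steps is, up to absolute constants,

$$E_0(m)+E_\rho(n).$$

For $\omega(t)=t^\nu$, $0\le\nu\le1$, and $R=1$, the optimal orders for accuracy $\varepsilon\le1$ are as follows.

| Width of the neighborhood | Forward steps | Backward steps |
|---|---|---|
| $\rho\le\varepsilon^{3/(1+3\nu)}$ | $\varepsilon^{-2/(1+3\nu)}$ | $\varepsilon^{-2/(1+3\nu)}$ |
| $\varepsilon^{3/(1+3\nu)}\le\rho\le\varepsilon^{1/(1+\nu)}$ | $\varepsilon^{-2/(1+3\nu)}$ | $(\rho^{1-\nu}\varepsilon)^{-1/2}$ |
| $\rho\ge\varepsilon^{1/(1+\nu)}$ | $\varepsilon^{-2/(1+3\nu)}$ | $\varepsilon^{-1/(1+\nu)}$ |

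The rows coincide for a Lipschitz gradient. For every $\nu<1$, a method that stays in $\operatorname{dom}g$ needs polynomially more backward steps in the worst case than one that may leave it slightly. No finite budget of forward steps makes up for this.

The forward count is classical for Hölder gradients [5, 12]. Nesterov's universal method [14] attains it with backward steps of the same order. The closest work on separate counts is that of Thekumparampil, Jain, Netrapalli and Oh [15]. For a nonsmooth Lipschitz $f$ and an indicator $g$, they use $O(\varepsilon^{-1})$ projections and $O(\varepsilon^{-2})$ subgradients, which may be evaluated outside the feasible set. Woodworth and Srebro [16] proved proximal lower bounds for sums of Lipschitz functions and of smooth functions. Thus the case $\nu=1$ and the case $\nu=0$, $\rho=\infty$ are essentially known.

Gradient sliding [8, 10], including its recent universal version [17], separates two gradient counts instead. Zhao [18] attains the optimal Hölder forward count with $O(\varepsilon^{-2/(1+\nu)})$ calls to a generalized linear minimization oracle. To our knowledge, the optimal backward count for general moduli is new, and its dependence on $\rho$ is new even for $\nu=0$.

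As in [15], our algorithm works with a Moreau envelope of $f$. The ordinary envelope displaces the evaluation point by a multiple of $\nabla f$, which neither $\omega$ nor $\rho$ controls. We therefore tilt the envelope by the gradient at an anchor point, as in an augmented Lagrangian. The key point is that, whenever the displacement becomes too large, moving the anchor to a midpoint resets it without loss (Lemma 3.3). The distinction between serious and null steps comes from bundle and level methods; see [9].

## 2. PRELIMINARIES

We write $\Phi_*=\min\Phi$, $t_+=\max\{t,0\}$, and $P_C$ for the metric projection onto $C$. For $x\in D_\rho$, let

$$\ell_x(y)=f(x)+\langle\nabla f(x),y-x\rangle .$$

A *forward step* at $x$ returns $f(x)$ and $\nabla f(x)$ if $x\in D_\rho$, and is refused otherwise. A *backward step* at $(x,\alpha)$, with $\alpha>0$, returns

$$w=\operatorname{prox}_{\alpha g}(x)=\arg\min_y\Big\{g(y)+\frac{\|y-x\|^2}{2\alpha}\Big\}$$

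and the value $g(w)$.

A *method of type $(m,n)$* makes at most $m$ forward and $n$ backward steps, in any order, and outputs a point $\hat x$. It may know $x_0,R,\rho,\omega$. Each decision is an arbitrary measurable function of the earlier answers and a random seed. We may assume that the method is defined, and respects its budgets, for every sequence of answers.

The first two lemmas are standard.

**Lemma 2.1** ([2]). *If $\Psi$ is proper and $\kappa$-strongly convex with minimizer $w$, then $\Psi(w)+\frac\kappa2\|x-w\|^2\le\Psi(x)$ for all $x$.*

**Lemma 2.2** ([2]). *Let $\varphi:H\to\mathbb R$ be convex and $2$-Lipschitz. For $\tau>0$, let $\varphi^\tau(x)=\min_y\{\varphi(y)+\|x-y\|^2/(2\tau)\}$. Then $\varphi^\tau$ is convex, has the same minimizers and infimum as $\varphi$, and satisfies $\varphi-2\tau\le\varphi^\tau\le\varphi$. Its gradient $(x-\operatorname{prox}_{\tau\varphi}x)/\tau$ is $1/\tau$-Lipschitz and has norm at most $2$.*

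**Lemma 2.3.** *Under B2, for all $x,y\in D_\rho$ and $r>0$,*

$$0\le f(y)-\ell_x(y)\le L(r)\max\{r,\|y-x\|\}^2 .$$

*Proof.* We may assume $t=\|y-x\|>0$. Convexity gives

$$0\le f(y)-\ell_x(y)\le\langle\nabla f(y)-\nabla f(x),y-x\rangle\le t\omega(t).$$

The last expression is at most $r^2L(r)$ if $t\le r$, and at most $t^2L(r)$ if $t\ge r$. □

**Lemma 2.4.** *The function $E_\rho$ is continuous, $E_\rho\le E_0$, and $E_\rho(1)=R\omega(R)$. For $\lambda,t\ge1$,*

$$\lambda^{-2}E_\rho(t)\le E_\rho(\lambda t)\le\lambda^{-1/2}E_\rho(t). \tag{2.1}$$

*Consequently $N_\rho(\varepsilon):=\min\{t\ge1:E_\rho(t)\le\varepsilon\}$ is well defined, $N_\rho\le N_0$, and*

$$N_\rho(\varepsilon/\lambda)\le\lambda^2N_\rho(\varepsilon),\qquad N_\rho(\lambda\varepsilon)\le\max\{1,\lambda^{-1/2}N_\rho(\varepsilon)\}. \tag{2.2}$$

*Proof.* The two monotonicity conditions make $\omega$ continuous. Also $\sigma_\rho\ge\sigma_0$ and $\sigma_\rho(1)=R$, which gives the first assertions. The function $\sigma_\rho(t)$ is nonincreasing, while $t^{3/2}\sigma_\rho(t)$ is nondecreasing. Hence $t^2E_\rho(t)=R^2L(\sigma_\rho(t))$ is nondecreasing, and

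$$t^{1/2}E_\rho(t)=\frac{R^2\omega(\sigma_\rho(t))}{t^{3/2}\sigma_\rho(t)}$$

is nonincreasing. This proves (2.1), and (2.2) follows. □

## 3. MAIN RESULTS

All constants in $O(\cdot)$ are absolute.

### 3.1. The algorithm

Assume B1 and B2. Given $\Delta>0$ and an integer $n\ge2$, set

$$\alpha=\frac{R^2}{n\Delta},\qquad \mu=\frac{2R^2}{n^2\Delta},\qquad \eta=\frac{\Delta}{16n},\qquad s=\min\Big\{\rho,\frac Rn\Big\}. \tag{3.1}$$

For a vector $p$, called the tilt, write

$$c(\zeta)=\langle p,\zeta\rangle+\frac{\|\zeta\|^2}{2\mu}.$$

The function $c$ is always formed with the current tilt.

The following linesearch uses no backward step. Its inner iteration is the accelerated scheme of [1], and it accepts a relative error, as in [8].

---

**Linesearch 1.** Given $y\in D$, $p\in H$ and $d\in s\mathbb B$.

**Input** Set $K=1$.

**Trial** Set $\xi_0=\zeta_0=d$. For $i=1,\dots,K$, put $t_i=\frac2{i+1}$, $\lambda_i=\frac{8\mu i}{K(K+1)}$, and

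$$\begin{aligned}
z_i&=y-(1-t_i)\xi_{i-1}-t_i\zeta_{i-1},\\
\zeta_i&=P_{s\mathbb B}\Big(\frac{\zeta_{i-1}+\lambda_i(\nabla f(z_i)-p)}{1+\lambda_i/\mu}\Big),\\
\xi_i&=(1-t_i)\xi_{i-1}+t_i\zeta_i .
\end{aligned}$$

Set $\ell=\frac1{4\mu}\sum_i\lambda_i\ell_{z_i}$, $\ e=P_{s\mathbb B}(\mu(\nabla\ell-p))$ and $\xi=\xi_K$.

**Repeat** the trial with $K$ doubled until

$$f(y-\xi)+c(\xi)\le\ell(y-e)+c(e)+\frac{\|e-d\|^2}{8\mu}+\eta. \tag{3.2}$$

**Output** $(\ell,e,\xi)$.

---

All evaluation points lie in $y+s\mathbb B\subseteq D_\rho$. Since $\sum_i\lambda_i=4\mu$, the affine function $\ell$ minorizes $f$ on $D_\rho$. The point $e$ minimizes $c-\langle\nabla\ell,\cdot\rangle$ over $s\mathbb B$, so Lemma 2.1 gives

$$\ell(z-e)+c(e)+\frac{\|\zeta-e\|^2}{2\mu}\le\ell(z-\zeta)+c(\zeta)\qquad(z\in H,\ \zeta\in s\mathbb B). \tag{3.3}$$

**Lemma 3.1.** *Inequality (3.2) holds whenever $64E_0(nK)\le\Delta$. Hence Linesearch 1 stops after $O(1+N_0(\Delta)/n)$ forward steps.*

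*Proof.* Put $r=R(nK)^{-3/2}$ and $\Lambda_i=\lambda_1+\dots+\lambda_i$, with $\Lambda_0=0$. Then $t_i=\lambda_i/\Lambda_i$, and

$$\Lambda_it_i^2L(r)\le\frac{16\mu L(r)}{K^2}=\frac{32E_0(nK)}{\Delta}\le\frac12 .$$

Let $F(\zeta)=f(y-\zeta)+c(\zeta)$ and $F_i(\zeta)=\ell_{z_i}(y-\zeta)+c(\zeta)$. The function $F_i$ is convex, and $F_i\le F$ on $s\mathbb B$. Since $\|y-\xi_i-z_i\|=t_i\|\zeta_i-\zeta_{i-1}\|$, Lemma 2.3 yields

$$\begin{aligned}
\Lambda_iF(\xi_i)&\le\Lambda_iF_i(\xi_i)+\tfrac12\|\zeta_i-\zeta_{i-1}\|^2+\Lambda_iL(r)r^2\\
&\le\Lambda_{i-1}F(\xi_{i-1})+\lambda_iF_i(\zeta_i)+\tfrac12\|\zeta_i-\zeta_{i-1}\|^2+4\mu L(r)r^2 .
\end{aligned}$$

The point $\zeta_i$ minimizes $\lambda_iF_i+\frac12\|\cdot-\zeta_{i-1}\|^2$ over $s\mathbb B$. By Lemma 2.1,

$$\lambda_iF_i(\zeta_i)+\tfrac12\|\zeta_i-\zeta_{i-1}\|^2\le\lambda_iF_i(e)+\tfrac12\|e-\zeta_{i-1}\|^2-\tfrac12\|e-\zeta_i\|^2 .$$

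Summing over $i$ and dividing by $4\mu$, we obtain

$$F(\xi)\le\ell(y-e)+c(e)+\frac{\|e-d\|^2}{8\mu}+KL(r)r^2 .$$

The last term equals $E_0(nK)/n\le\eta$, which proves (3.2).

Thus the final $K$ is at most $\max\{1,2N_0(\Delta/64)/n\}$. A trial costs $K+1$ forward steps, so the count follows from (2.2) and a geometric sum. □

The next procedure reduces a bound $\Delta$ on the error by a fixed factor, or reports failure.

---

**Algorithm 1.** Given $x\in D$, $U\in\mathbb R$, $\Delta>0$ and an integer $n\ge2$, use the parameters (3.1). Set

$$u=x,\qquad d=0,\qquad X=U,\qquad v=x_0,\qquad p=\nabla f(x).$$

Perform the following iteration $6n$ times.

**Step 1.** Set $y=u+(v-u)/n$ and $(\ell,e,\xi)=$ **Linesearch 1**$(y,p,d)$.

**Step 2.** Set $w=\operatorname{prox}_{\alpha g}(v-\alpha\nabla\ell)$ and $Q=\ell(w)+g(w)+\frac{\|w-v\|^2}{2\alpha}$.

**Step 3** (null step). If $Q>U-\Delta/4$, set $v=w$ and skip Step 4.

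**Step 4** (serious step). Set $h=(w-v)/n$, replace $u$ by $y+h$ and $U$ by $U-2\eta$, and put

$$S=\ell(u-e)+c(e)+\frac{\|e-d\|^2}{4\mu}+\frac{\|h\|^2}{\mu}+2\eta .$$

- (a) If $\|\xi+h\|\le s$ and $f(y-\xi)+c(\xi+h)\le S$, set $d=\xi+h$.
- (b) Otherwise, if $2f(\frac{x+u}2)\le f(x)+S$, replace both $x$ and $u$ by $\frac{x+u}2$, replace both $X$ and $U$ by $\frac{X+U}2$, and then set $d=0$ and $p=\nabla f(x)$.
- (c) Otherwise, stop and report failure.

**Output** After the last iteration, if

$$2f\Big(\frac{x+u}2\Big)\le f(x)+f(u-d)+c(d)+\frac\Delta4, \tag{3.4}$$

return $x'=\frac{x+u}2$ and $U'=\frac{X+U}2+\frac\Delta8$. Otherwise report failure.

---

**Lemma 3.2.** *Suppose that the input satisfies $\Phi(x)\le U\le\Phi_*+\Delta$. If Algorithm 1 does not fail, then*

$$\Phi(x')\le U'\le\Phi_*+\tfrac78\Delta .$$

*Proof.* By construction $x,u,v\in D$ and $\|d\|\le s$. We claim that every iteration preserves the inequalities

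$$\Phi(x)\le X,\qquad f(u-d)+c(d)+g(u)\le U\le X\le\Phi_*+\Delta. \tag{3.5}$$

They hold initially, and a null step does not affect them.

Consider a serious step. Let $u,d,U$ denote the values before it, and put $\theta=1/n\le1/2$ and $u^+=y+h=(1-\theta)u+\theta w$. Apply (3.3) with $(z,\zeta)=(u,d)$ and with $(z,\zeta)=(w,0)$. The convex combination of the two inequalities gives

$$\ell(u^+-e)+c(e)+\frac{\|e-d\|^2}{4\mu}\le(1-\theta)\big[f(u-d)+c(d)\big]+\theta\ell(w).$$

Since $g$ is convex and $\|h\|^2/\mu=\theta\|w-v\|^2/(2\alpha)$, it follows that

$$S+g(u^+)\le(1-\theta)U+\theta Q+2\eta\le U-\frac{\Delta}{4n}+2\eta=U-2\eta. \tag{3.6}$$

In case (a), we have $u^+-(\xi+h)=y-\xi$, so (3.6) gives (3.5). In case (b),

$$2\Phi\Big(\frac{x+u^+}2\Big)\le f(x)+S+g(x)+g(u^+)\le X+U-2\eta,$$

and (3.5) holds again. This proves the claim.

The number $W=(X+U)/2$ is unchanged by a null step and decreases by $\eta$ in a serious step. Suppose that its final value exceeds $\Phi_*+3\Delta/4$. Then there are fewer than $\Delta/(4\eta)=4n$ serious steps. Moreover, $U=2W-X>\Phi_*+\Delta/2$ throughout, so $Q>\Phi_*+\Delta/4$ in every null step.

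The point $w$ minimizes $\ell+g+\|\cdot-v\|^2/(2\alpha)$, and $\ell(x^*)\le f(x^*)$. In a null step, Lemma 2.1 therefore gives

$$\|w-x^*\|^2\le\|v-x^*\|^2-2\alpha(Q-\Phi_*)<\|v-x^*\|^2-\frac{R^2}{2n}.$$

Initially $\|v-x^*\|\le R$, and serious steps do not move $v$. Hence there are fewer than $2n$ null steps. This contradicts the total of $6n$ iterations.

Thus finally $W\le\Phi_*+3\Delta/4$. By (3.4), (3.5) and the convexity of $g$, we have $\Phi(x')\le W+\Delta/8=U'\le\Phi_*+7\Delta/8$. □

**Lemma 3.3.** *If $82E_\rho(n)\le\Delta$, then Algorithm 1 does not fail.*

*Proof.* Put $\sigma=\sigma_\rho(n)=\max\{s,Rn^{-3/2}\}$. Then

$$\mu L(\sigma)=\frac{2E_\rho(n)}{\Delta}\le\frac1{41}.$$

Consider a serious step in which (a) does not apply, and write $u=y+h$. We show that (b) applies. Let

$$\Gamma=f(y-\xi)+c(\xi)-\ell(y-e)-c(e).$$

By (3.3), the inequality $\ell\le f$, and (3.2),

$$\frac{\|\xi-e\|^2}{2\mu}\le\Gamma\le\frac{\|e-d\|^2}{8\mu}+\eta. \tag{3.7}$$

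We first prove that

$$s\le\|e\|+\|\xi-e\|+\|h\|. \tag{3.8}$$

*Case 1:* $\mu\|\nabla\ell-p\|>s$. Then $\|e\|=s$, and (3.8) holds.

*Case 2:* $\mu\|\nabla\ell-p\|\le s$. Then $\nabla c(e)=\nabla\ell$, and (3.7) gives

$$\begin{aligned}
c(\xi+h)&=c(\xi)+\langle\nabla\ell,h\rangle+\frac{\langle\xi-e,h\rangle}{\mu}+\frac{\|h\|^2}{2\mu}\\
&\le c(\xi)+\langle\nabla\ell,h\rangle+\Gamma+\frac{\|h\|^2}{\mu}.
\end{aligned}$$

Consequently,

$$f(y-\xi)+c(\xi+h)\le\ell(u-e)+c(e)+2\Gamma+\frac{\|h\|^2}\mu\le S .$$

Since (a) does not apply, we must have $\|\xi+h\|>s$. This proves (3.8).

Now write $S=\ell(u-e)+\langle p,e\rangle+Z$, where

$$\mu Z=\tfrac12\|e\|^2+\tfrac14\|e-d\|^2+\|h\|^2+2\mu\eta .$$

From (3.7) and (3.8) we get

$$s^2\le3\big(\|e\|^2+\|\xi-e\|^2+\|h\|^2\big)\le6\mu Z.$$

Also $R^2/n^3=8\mu\eta\le4\mu Z$. Therefore $\sigma^2\le6\mu Z$, and clearly $\|h\|^2\le\mu Z$.

The points $x+e$ and $u-e$ belong to $D_\rho$, and $u-e$ lies within distance $2s+\|h\|$ of every $z_i$. Since $p=\nabla f(x)$, convexity and Lemma 2.3 give

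$$\begin{aligned}
2f\Big(\frac{x+u}2\Big)&\le f(x+e)+f(u-e)\\
&\le f(x)+\langle p,e\rangle+\ell(u-e)+L(\sigma)\big[\sigma^2+(2\sigma+\|h\|)^2\big].
\end{aligned}$$

The bracket is at most $\big(6+(2\sqrt6+1)^2\big)\mu Z\le41\mu Z$. Hence the right-hand side is at most $f(x)+S$, and (b) applies.

Finally, at the output stage,

$$2f\Big(\frac{x+u}2\Big)\le f(x+d)+f(u-d)\le f(x)+c(d)+f(u-d)+L(\sigma)\sigma^2 .$$

Since $\sigma\le R/n$, the last term is at most $E_\rho(n)\le\Delta/4$. Thus (3.4) holds. □

---

**Algorithm 2.** Given $\gamma>0$ and integers $n_j\ge2$, set

$$x_1=\operatorname{prox}_{\gamma g}(x_0-\gamma\nabla f(x_0)),\qquad U_1=\Phi(x_1),$$

$$\Delta_1=\Big(f(x_1)-\ell_{x_0}(x_1)-\frac{\|x_1-x_0\|^2}{2\gamma}\Big)_++\frac{R^2}{2\gamma}.$$

For $j\ge1$, run Algorithm 1 on $(x_j,U_j,\Delta_j)$ with $n=n_j,2n_j,4n_j,\dots$ until it does not fail. Call its output $(x_{j+1},U_{j+1})$, and set $\Delta_{j+1}=\frac78\Delta_j$.

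---

**Theorem 3.1.** *Assume B1 and B2. Then Algorithm 2 is well defined, evaluates $f$ only in $D_\rho$, and satisfies $\Phi(x_j)-\Phi_*\le\Delta_j$. For $\varepsilon>0$, the cost of reaching the first $x_j$ with $\Delta_j\le\varepsilon$ is as follows.*

(i) *If $\gamma=1/(2L(R))$ and $n_j=\max\{2,\lceil N_\rho(\Delta_j/82)\rceil\}$, it is $O(N_0(\varepsilon))$ forward steps and $O(N_\rho(\varepsilon))$ backward steps.*

(ii) *If $\gamma>0$ is arbitrary and $n_j=2$, so that $\omega$ is not used, it is $O\big(N_0(\varepsilon)\log(2N_\rho(\varepsilon))+I\big)$ forward steps and $O(N_\rho(\varepsilon)+I)$ backward steps. Here $I=\big(\log\frac{\Delta_1}{R\omega(R)}\big)_+$ does not depend on $\varepsilon$.*

*Proof.* By the definition of $x_1$,

$$\ell_{x_0}(x_1)+g(x_1)+\frac{\|x_1-x_0\|^2}{2\gamma}\le\Phi_*+\frac{R^2}{2\gamma}.$$

Hence $U_1\le\Phi_*+\Delta_1$. The first assertions follow by induction from Lemmas 3.1–3.3. For the choice of $\gamma$ in (i), Lemma 2.3 gives

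$$\Delta_1\le2R\omega(R), \tag{3.9}$$

so $I\le\log2$ in that case.

One run of Algorithm 1 uses at most $6n$ backward steps. By Lemma 3.1, it uses $O(n+N_0(\Delta))$ forward steps. In both (i) and (ii), Lemma 3.3 shows that the last $n$ tried at index $j$ is at most

$$2N_\rho(\Delta_j/82)=O(N_\rho(\Delta_j)).$$

Thus index $j$ costs $O(N_\rho(\Delta_j))$ backward steps in total, and $O(N_0(\Delta_j))$ forward steps per run. There is one run in (i), and there are $O(\log(2N_\rho(\Delta_j)))$ runs in (ii).

It remains to sum over the indices with $\Delta_j>\varepsilon$. There are $O(1+I)$ indices with $\Delta_j\ge R\omega(R)$, and each costs $O(1)$. For the other indices $N_\rho(\Delta_j)>1$, so (2.2) gives

$$N_\rho(\Delta_j)\le(\varepsilon/\Delta_j)^{1/2}N_\rho(\varepsilon).$$

The same holds for $N_0$. The factors $(\varepsilon/\Delta_j)^{1/2}$ are less than $1$ and form a geometric progression with a fixed ratio, so their sum is $O(1)$. □

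### 3.2. The lower bound

Take $x_0=0$. The construction combines two known devices. One is a chain whose links alternate between two functions and are flat near zero, as in [16]. The other is a smoothed maximum of shifted functions [5, 12]. We put a whole chain in each term of the maximum, so that a method confined to $D_\rho$ has to finish one chain before it can see the next.

Let $J,k\ge1$ be integers and $\tau>0$. Put $T=Jk$ and $\delta=\tau/(4\sqrt k)$, and let $a_1,b_1,\dots,a_T,b_T$ be orthonormal. Define

$$C=\{x:\langle a_i-b_i,x\rangle\le\delta\ \text{ for } i=1,\dots,T\},$$

$$\psi_j(x)=\Big(\sum_{i=(j-1)k+1}^{jk-1}\big(\langle b_i-a_{i+1},x\rangle-\delta\big)_+^2\Big)^{1/2}-\frac{\langle a_{(j-1)k+1},x\rangle}{\sqrt k},$$

$$\varphi(x)=\max\Big\{-14J\tau,\ \max_{1\le j\le J}\big(\psi_j(x)-5j\tau\big)\Big\}.$$

Let $f=\frac14\omega(\tau)\varphi^\tau$, and let $g$ be the indicator function of $C$.

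For $0\le t<T$, call the vectors $a_1,b_1,\dots,a_t,b_t,a_{t+1}$ *$t$-visible*. Call a point *$t$-small* if its inner product with each of the remaining vectors has absolute value at most $\delta/2$.

Let $j$ be the index with $(j-1)k<t+1\le jk$. Define $\varphi_t$ by deleting from $\varphi$ the terms containing $\psi_{j+1},\dots,\psi_J$, and deleting from $\psi_j$ the summands with $i\ge t+1$. Put $f_t=\frac14\omega(\tau)(\varphi_t)^\tau$. Then $\varphi_t\le\varphi$, and $\varphi_t$ involves only $t$-visible vectors.

**Lemma 3.4.** *The following hold.*

(i) *The function $f$ satisfies B2 on all of $H$, and $f+g$ has a minimizer of norm at most $20\tau kJ^{3/2}$.*

(ii) *If $\langle b_T,x\rangle\le\delta$, then $\Phi(x)-\Phi_*\ge\frac32J\tau\omega(\tau)$.*

(iii) *If $x$ is $t$-small, then*

$$P_Cx=x-\frac12\sum_{i\le t+1}\big(\langle a_i-b_i,x\rangle-\delta\big)_+(a_i-b_i). \tag{3.10}$$

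(iv) *If $x$ is $t$-small, and either $J=1$ or $\operatorname{dist}(x,C)\le\tau$, then $f(x)=f_t(x)$ and $\nabla f(x)=\nabla f_t(x)$.*

*Proof.* (i) The two terms of $\psi_j$ are convex, depend on orthogonal coordinates, and have Lipschitz constants at most $\sqrt2$ and $1$. Hence $\varphi$ and all $\varphi_t$ are convex and $2$-Lipschitz. By Lemma 2.2, for $x\neq y$,

$$\|\nabla f(x)-\nabla f(y)\|\le\omega(\tau)\min\{1,\|x-y\|/\tau\}\le\omega(\|x-y\|).$$

The point $x^*=14J\tau\sqrt k\sum_i(a_i+b_i)$ lies in $C$ and satisfies $\psi_j(x^*)=-14J\tau$ for every $j$. It therefore minimizes $\varphi$ and $\varphi^\tau$, with value $-14J\tau$. Its norm is $14\sqrt2\,\tau kJ^{3/2}$.

(ii) Put $i_0=(j-1)k+1$. We use the identity

$$a_{i_0}=b_{jk}+\sum_{i=i_0}^{jk}(a_i-b_i)+\sum_{i=i_0}^{jk-1}(b_i-a_{i+1}).$$

The first sum has norm $\sqrt{2k}$, so its inner product with $x$ is at most $k\delta+\sqrt{2k}\operatorname{dist}(x,C)$. By the Cauchy–Schwarz inequality, that of the second sum is at most $(k-1)\delta$ plus $\sqrt k$ times the square root in $\psi_j(x)$. Since $2\sqrt k\,\delta=\tau/2$, we obtain

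$$\langle b_{jk},x\rangle\le\delta\quad\Longrightarrow\quad\psi_j(x)\ge-\frac\tau2-\sqrt2\operatorname{dist}(x,C). \tag{3.11}$$

For $x\notin C$, assertion (ii) is trivial. For $x\in C$, (3.11) with $j=J$ gives

$$\varphi^\tau(x)\ge-\frac\tau2-5J\tau-2\tau\ge-8J\tau,$$

and (ii) follows.

(iii) The normals $a_i-b_i$ are mutually orthogonal. Hence (3.10) holds with the sum taken over all $i$. If $x$ is $t$-small, the terms with $i\ge t+2$ vanish.

(iv) Let $y=\operatorname{prox}_{\tau\varphi_t}x$. The vector $y-x$ lies in the span of the $t$-visible vectors and has norm at most $2\tau$. So $y$ is $t$-small, and the summands deleted from $\psi_j$ vanish at $y$.

If $j<J$, then $\operatorname{dist}(y,C)\le3\tau$ and $b_{jk}$ is not $t$-visible. By (3.11),

$$\psi_j(y)\ge-\big(\tfrac12+3\sqrt2\big)\tau\ge-\tfrac{19}4\tau .$$

For $j'>j$ we have $\psi_{j'}(y)\le\delta\le\tau/4$, and therefore $\psi_{j'}(y)-5j'\tau\le\psi_j(y)-5j\tau$.

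Thus $\varphi(y)=\varphi_t(y)$ in all cases. Since $\varphi\ge\varphi_t$, the point $y$ also equals $\operatorname{prox}_{\tau\varphi}x$. Lemma 2.2 completes the proof. □

**Theorem 3.2.** *Let $H$ be infinite-dimensional, and fix a modulus $\omega$, $R>0$, $\rho\in[0,\infty]$ and integers $m,n\ge1$. For every method of type $(m,n)$ there is a problem satisfying B1 and B2 on which, with probability at least $1/2$,*

$$\Phi(\hat x)-\Phi_*\ge\frac1{2200}\max\{E_0(m),E_\rho(n)\}.$$

*In this problem, $f$ is convex and differentiable on $H$, its gradient has modulus $\omega$ on $H$, and $g$ is zero or the indicator function of a polyhedron.*

*Proof.* We give one problem for each term of the maximum.

*Backward steps.* Put

$$\tau=\min\Big\{\sigma_\rho(n),\frac R{40n}\Big\},\qquad J=\Big\lfloor\Big(\frac{R}{40n\tau}\Big)^2\Big\rfloor,\qquad k=\Big\lceil\frac{n+1}J\Big\rceil .$$

Since $Rn^{-3/2}/40\le\tau\le R/(40n)$, we have $1\le J\le n$ and $n+1\le T\le2n$. Hence

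$$20\tau kJ^{3/2}\le40n\tau\sqrt J\le R,$$

and B1 holds by Lemma 3.4(i). If $J>1$, then $\tau=\sigma_\rho(n)<R/n$, which forces $\rho\le\tau$. Thus Lemma 3.4(iv) applies to every $t$-small point of $D_\rho$.

We now choose the orthonormal vectors. Say that a query or the output belongs to *stage $t$* if exactly $t$ backward steps were answered before it. For each $\pi\in\{0,1\}^m$, define a simulated run of the method as follows.

- The $i$-th forward step is refused if $\pi_i=0$. Otherwise it is answered with $f_t$ and $\nabla f_t$, where $t$ is its stage.
- A backward step of stage $t$ is answered with the right-hand side of (3.10) and the value $0$.

The points of stage $t$ in this run depend only on the seed, on $\pi$, and on the $t$-visible vectors.

Fix an infinite orthonormal sequence in $H$. The inner products of any random point with its terms tend to zero pointwise, and hence in probability. Choose $a_1,b_1,a_2,b_2,\dots$ successively as distinct terms of this sequence. When a vector is to be chosen, consider the stages $t\le n$ at which it is not $t$-visible. The points of these stages, over all $\pi$, form a finite family of random points that is already defined. Choose the vector so that all its inner products with these points have absolute value at most $\delta/2$, except on an event of probability at most $1/(4T)$.

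With probability at least $1/2$, every point of every stage $t$ in every simulated run is then $t$-small. Fix a seed in this event, and let $\pi$ record the refusals in the true run on $(f,g)$. By induction on the steps and Lemma 3.4(iii)–(iv), the true run coincides with the simulated run for $\pi$.

Since $T>n$, the vector $b_T$ is not visible at any stage. Lemma 3.4(ii) gives

$$\Phi(\hat x)-\Phi_*\ge\frac32J\tau^2L(\tau)\ge\frac34\Big(\frac R{40n}\Big)^2L(\sigma_\rho(n))\ge\frac{E_\rho(n)}{2200}.$$

*Forward steps.* This is the classical construction [5, 12]. Take $g=0$, so that no step is refused and backward steps carry no information. Put $J=m+1$, $\tau=R/(20J^{3/2})$, and

$$\varphi(x)=\max\Big\{-14J\tau,\ \max_{j\le J}\big(-\langle a_j,x\rangle-5j\tau\big)\Big\},\qquad f=\tfrac14\omega(\tau)\varphi^\tau .$$

As before, B2 holds. The minimizer $14J\tau\sum_ja_j$ has norm at most $R$.

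Suppose that $|\langle a_j,x\rangle|\le\tau/4$ for all $j>t$. Truncate the inner maximum to $j\le t+1$, and let $y$ be the proximal point of $x$, with parameter $\tau$, for the truncated function. Then $-\langle a_{t+1},y\rangle\ge-9\tau/4$, while $-\langle a_j,y\rangle\le\tau/4$ for $j>t+1$. The truncated function therefore agrees with $\varphi$ at $y$. As in Lemma 3.4(iv), it gives the correct value and gradient of $f$ at $x$.

Simulate the $(t+1)$-st forward step with this truncation. A point produced after $t$ forward steps then depends only on the seed and $a_1,\dots,a_t$. Choose the vectors successively as above, with threshold $\tau/4$. With probability at least $1/2$, the simulation is the true run and $|\langle a_J,\hat x\rangle|\le\tau/4$. In that event $\varphi^\tau(\hat x)\ge-8J\tau$. Since $J\le2m$ and $\tau\le Rm^{-3/2}$, we get

$$\Phi(\hat x)-\Phi_*\ge\frac32J\tau^2L(\tau)=\frac{3R^2L(\tau)}{800J^2}\ge\frac{E_0(m)}{2200}.\qquad\square$$

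### 3.3. The optimal error

Let $\operatorname{Err}_\rho(m,n)$ be the infimum, over methods of type $(m,n)$, of the supremum of $\mathbb E[\Phi(\hat x)-\Phi_*]$ over problems satisfying B1 and B2.

**Theorem 3.3.** *There are absolute constants $c_1,c_2>0$ such that, for every infinite-dimensional $H$, every modulus $\omega$, all $R>0$ and $\rho\in[0,\infty]$, and all integers $m,n\ge1$,*

$$c_1\big(E_0(m)+E_\rho(n)\big)\le\operatorname{Err}_\rho(m,n)\le c_2\big(E_0(m)+E_\rho(n)\big).$$

*The upper bound is attained by a deterministic method and holds in every dimension.*

*Proof.* Theorem 3.2 gives the lower bound with $c_1=1/8800$.

Let $A\ge1$ be a constant valid for both counts in Theorem 3.1(i), and put $\varepsilon=A^2(E_0(m)+E_\rho(n))$. If $m,n\ge A$, then (2.1) gives $N_0(\varepsilon)\le m/A$ and $N_\rho(\varepsilon)\le n/A$. So Algorithm 2 reaches accuracy $\varepsilon$ within both budgets.

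If $\min\{m,n\}<A$, then (2.1) gives $R\omega(R)\le\varepsilon$. By (3.9), the point $x_1$ has error at most $2\varepsilon$, and computing it takes one step of each kind. Hence $c_2=2A^2$ suffices. □

By (2.2), accuracy $\varepsilon$ therefore requires budgets of orders $N_0(\varepsilon)$ and $N_\rho(\varepsilon)$, and these orders suffice simultaneously.

**Corollary 3.1.** *Let $\omega(t)=Mt^\nu$ with $0\le\nu\le1$, and let $0<\varepsilon\le MR^{1+\nu}$. Then*

$$N_0(\varepsilon)=\Big(\frac{MR^{1+\nu}}\varepsilon\Big)^{\frac2{1+3\nu}},\qquad N_\infty(\varepsilon)=\Big(\frac{MR^{1+\nu}}\varepsilon\Big)^{\frac1{1+\nu}},$$

*and, for $0<\rho<\infty$,*

$$N_\rho(\varepsilon)=\min\Big\{N_0(\varepsilon),\ \max\Big\{N_\infty(\varepsilon),\ R\sqrt{\frac{M}{\rho^{1-\nu}\varepsilon}}\Big\}\Big\}.$$

*Proof.* We have $E_0(t)=MR^{1+\nu}t^{-(1+3\nu)/2}$ and $E_\infty(t)=MR^{1+\nu}t^{-(1+\nu)}$. Since $L$ is nonincreasing,

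$$E_\rho(t)=\min\big\{E_0(t),\ \max\{E_\infty(t),\,R^2L(\rho)/t^2\}\big\}.$$

It remains to solve $E_\rho(t)\le\varepsilon$ for $t$. □

This gives the table in the introduction. In particular, the $O(\varepsilon^{-1})$ projection count of [15] cannot be obtained for general convex sets with feasible subgradient evaluations alone: order $\varepsilon^{-2}$ is then necessary. A known interior ball restores the saving.

**Corollary 3.2.** *Let $C$ be closed and convex, with $x_0+r\mathbb B\subseteq C\subseteq x_0+R\mathbb B$ for given $r,R>0$. Let $f$ be convex on $C$, with a subgradient selection of norm at most a given $G$. For $0<\varepsilon<GR$, a $2\varepsilon$-minimizer of $f$ over $C$ can be found with $O(G^2R^2/\varepsilon^2)$ forward steps, all in $C$, and $O\big((GR/\varepsilon)\sqrt{R/r}\big)$ projections onto $C$.*

*Proof.* Put $\lambda=\varepsilon/(GR)$ and $C'=(1-\lambda)C+\lambda x_0$. Then $C'+\lambda r\mathbb B\subseteq C$ and $\min_{C'}f\le\min_Cf+\varepsilon$. A projection onto $C'$ costs one projection onto $C$. Apply Theorem 3.1(i) and Corollary 3.1 to the indicator of $C'$, with $\omega\equiv2G$ and $\rho=\lambda r$. □

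## 4. APPLICATIONS TO DATA CLASSIFICATION PROBLEMS

In an extreme learning machine [6], a fixed hidden layer maps $P$ training inputs to feature vectors $h_1,\dots,h_P$. We scale them so that $\|h_i\|\le1$. Only the matrix $W$ of output weights is trained. A low-rank multiclass model is obtained from

$$\min_W\ \frac1P\sum_{i=1}^P\chi_i(W^{\mathsf T}h_i)+\lambda\|W\|_*, \tag{4.1}$$

where $\chi_i\ge0$ is a convex loss determined by the $i$-th label, $\lambda>0$, and $\|\cdot\|_*$ is the nuclear norm.

Let $f$ be the first term and $g$ the second. A forward step is one pass over the data. A backward step is one singular value decomposition, which also yields the value of $g$.

**Corollary 4.1.** *Suppose that $f(0)>0$ and that every $\nabla\chi_i$ is $\nu$-Hölder with constant $M$, where $0<\nu\le1$. Put $R=f(0)/\lambda$, and let $0<\varepsilon\le MR^{1+\nu}$. With the parameters of Theorem 3.1(i), Algorithm 2 solves (4.1) to accuracy $\varepsilon$ with*

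$$O\Big(\big(MR^{1+\nu}/\varepsilon\big)^{\frac2{1+3\nu}}\Big)\ \text{passes}\qquad\text{and}\qquad O\Big(\big(MR^{1+\nu}/\varepsilon\big)^{\frac1{1+\nu}}\Big)\ \text{decompositions}.$$

*Proof.* Use the Frobenius norm. Since

$$\nabla f(W)=\frac1P\sum_ih_i\nabla\chi_i(W^{\mathsf T}h_i)^{\mathsf T},$$

B2 holds with $\omega(t)=Mt^\nu$ and $\rho=\infty$. The objective is coercive, and a minimizer satisfies $\lambda\|W^*\|\le\lambda\|W^*\|_*\le f(0)$. Hence B1 holds with $x_0=0$. Now apply Theorem 3.1(i) and Corollary 3.1. □

For example, when $\nu=1/3$, the bound on the number of decompositions has order $\varepsilon^{-3/4}$, against $\varepsilon^{-1}$ for the universal method [14]. The bound on the number of passes is unchanged. For particular losses, an explicit smoothing [13] can also reduce the work. Corollary 4.1 uses only values and gradients of the losses.

## 5. CONCLUSIONS

Under B1 and B2, we determined the optimal numbers of forward and backward steps in infinite-dimensional Hilbert spaces, up to absolute constants, for every modulus and every width $\rho$. The optimal forward count does not depend on $\rho$. For Hölder exponents below one, the optimal backward count does, and access to a thin neighborhood of $\operatorname{dom}g$ reduces it polynomially. Algorithm 2 attains both counts together.

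The results concern worst-case objective error. We make no claim about strong convergence of the iterates or about numerical performance. We do not know whether the logarithmic factor in Theorem 3.1(ii) is necessary when the modulus is unknown.
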